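# Riemannian Dueling Optimization at a Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

In dueling optimization, an algorithm learns about its objective only by asking which of two points is better. Existing guarantees rely on pairs that are nearly identical. We ask what can be achieved when the two points must be at least $2\nu$ apart. Consider a geodesically convex $G$-Lipschitz objective on a $d$-dimensional Hadamard manifold with curvature at least $\kappa$. Let $\mathfrak D$ be the diameter of the domain, and put $\zeta=1+\sqrt{|\kappa|}\,\mathfrak D$. For $\sqrt{|\kappa|}\,\nu$ below a universal constant, there are three regimes. Error of order $G\nu\zeta$ is reached by Riemannian dueling normalized gradient descent with a number of duels linear in $d$. Errors between the orders $G\nu$ and $G\nu\zeta$ cost $\exp(\Theta(d|\kappa|\nu^2))$ duels in the worst case, up to polynomial factors. Smaller errors cannot be reached at all. For $L$-smooth objectives, the thresholds are $L\nu^2\zeta$ and $L\nu^2$, under a mild side condition. The upper bounds rest on a sharp isoperimetric inequality for the dueling estimator that requires no smoothness.

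## 1 Introduction

A person can report a preference only between alternatives that they can tell apart. Comparison-based methods, however, usually treat a duel as the sign of a directional derivative, and so place the two alternatives extremely close together. We study this tension in the setting of Ren, Roy and Ma (2026). The problem is

$$\min_{x\in\mathcal X\subseteq\mathcal M} f(x),\tag{1}$$

where $\mathcal M$ is a Riemannian manifold of dimension $d\ge2$. The oracle $\mathcal Q_f(x,y)$ returns $+1$ if $f(x)>f(y)$ and $-1$ otherwise. Their Riemannian dueling normalized gradient descent method (RDNGD) steps against the estimator

$$h_\nu(x)=\mathcal Q_f\big(\mathrm{Exp}_x(\nu u),\mathrm{Exp}_x(-\nu u)\big)\,u,\tag{2}$$

where $u$ is a uniformly random unit tangent vector. Their analysis uses a radius $\nu$ of order $\epsilon/(dL)$ for smooth objectives. For smooth convex objectives it uses a radius of order $(\epsilon/L)^{5/2}/(d^2D^2)$, where $D$ is the squared initial distance.

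*How far apart can the two points of a duel be, for this method or for any other?*

### 1.1 Review of Dueling Optimization and Curvature Lower Bounds

The Euclidean version of (2) is due to Saha, Koren and Mansour (2021). Both they and Ren et al. bound the probability that a duel disagrees with the directional derivative. That argument needs smoothness and makes the radius shrink with $d$. Zhang and Li (2024) and Scheinberg and Xiong (2026) estimate normal directions from comparisons, and Richtárik and Mahran (2026) give a near-optimal accelerated method. These works count comparisons and impose no minimum separation. With function values, a large radius is handled by smoothing (Flaxman et al., 2005) and concentration on the sphere (Shamir, 2017). The smoothing identity is linear in $f$ and does not survive taking signs.

Negative curvature is known to slow down first-order methods (Hamilton and Moitra, 2021; Criscitiello and Boumal, 2023). For Lipschitz objectives, the tight cost is a factor $\zeta$ (Criscitiello, 2026; Wu et al., 2026). With separated duels the cost turns out to be exponential in the dimension. To our knowledge, this model has not been analyzed before.

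We borrow two general ideas. Our lower bound hides a cone inside a radial function, as Singer and Vondrák (2015) and Risteski and Li (2016) do for oracles with errors. Our oracle is exact, and curvature does the hiding. Our elimination method follows the pattern of the centerpoint method of Rusciano (2019).

### 1.2 Motivating Examples

**Visual judgments.** Ren et al. level a horizon with $\nu=10^{-6}$, using a numerical loss in place of a viewer. A real viewer needs two visibly different images. The radius is then fixed by the judge, and the question is which accuracy it permits.

**Hyperbolic embeddings.** Recommendation models often embed items in a high-dimensional hyperbolic space, and users answer unreliably when two items are too similar (see Nadagouda et al., 2026). This combination of dimension, curvature and separation is where our lower bound applies.

### 1.3 Contributions

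- We prove a sharp lower bound on the alignment of $h_\nu$ with a given direction. Linear functions are the worst case, and there is no additive bias term.
- We show that RDNGD works with a radius independent of the dimension. The radius is of order $\epsilon/L$ for smooth objectives, $\sqrt{\epsilon/(L\zeta)}$ for smooth convex objectives, and $\epsilon/(G\zeta)$ for nonsmooth convex objectives, which the earlier analysis does not cover.
- We show that both convex radii are optimal among all algorithms. A constant factor beyond them, $\exp(\Omega(d|\kappa|\nu^2))$ duels are necessary in hyperbolic space.
- We match this exponent on every Hadamard manifold with curvature at least $\kappa$, down to the accuracy at which the problem becomes unsolvable.

**Table 1.** Worst-case cost of duels between points at least $2\nu$ apart, for $\sqrt{|\kappa|}\,\nu\le1/18$. Thresholds hold up to universal constants. The entry † uses the side condition of Theorem 3.5.

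| $G$-Lipschitz, g-convex | $L$-smooth, g-convex | Number of duels | Theorems |
|---|---|---|---|
| $\epsilon\gtrsim G\nu\zeta$ | $\epsilon\gtrsim L\nu^2\zeta$ † | $O(d\zeta G^2\mathfrak D^2/\epsilon^2)$, resp. $O(dL\mathfrak D^2/\epsilon)$ | 3.4, 3.5 |
| $G\nu\lesssim\epsilon\lesssim G\nu\zeta$ | $L\nu^2\lesssim\epsilon\lesssim L\nu^2\zeta$ | $\exp(\Theta(d\lvert\kappa\rvert\nu^2))$, up to $\mathrm{poly}(d,\mathfrak D/\nu)$ | 4.1, 5.1 |
| $\epsilon\lesssim G\nu$ | $\epsilon\lesssim L\nu^2$ | impossible | 4.2 |

## 2 Preliminaries

We write $\mathrm{dist}$ for the Riemannian distance, $B(x,r)$ for a closed ball, and $\Gamma_y^x$ for parallel transport from $y$ to $x$. For $u$ uniform on the unit sphere of $\mathbb R^d$, let

$$c_d=\mathbb E|u_1|\ge\sqrt{2/(\pi d)}.$$

The inequality follows from $\mathbb E|Z_1|=c_d\,\mathbb E\|Z\|$ for a standard Gaussian vector $Z$.

**Assumption 2.1.** Except in Theorem 3.3, $\mathcal M$ is a Hadamard manifold with sectional curvature in $[\kappa,0]$, and $K=\sqrt{|\kappa|}$. Unless stated otherwise, $\mathcal X$ is closed and geodesically convex, with diameter at most $\mathfrak D$. We put $\zeta=1+K\mathfrak D$, which is within a factor of two of the constant $\bar\zeta$ of Ren et al.

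**Definition 2.2 (Separated duel).** A query $\mathcal Q_f(x,y)$ is *separated* if $\mathrm{dist}(x,y)\ge2\nu$. The two points may lie anywhere in $\mathcal M$.

**Definition 2.3 (Objective classes).** Let $f:\mathcal M\to\mathbb R$ be geodesically convex, and let $x^*$ solve (1).

- We write $f\in\mathcal F_G$ if $f$ is $G$-Lipschitz. In this case put $\varrho=\epsilon/(2G)$.
- We write $f\in\mathcal F_L$ if $\mathrm{grad}f(x^*)=0$ and $f$ is $L$-smooth, that is, $\|\mathrm{grad}f(x)-\Gamma_y^x\mathrm{grad}f(y)\|\le L\,\mathrm{dist}(x,y)$. In this case put $\varrho=\sqrt{\epsilon/(8L)}$.

Let $\Delta(x)=f(x)-f(x^*)$. A point is *$\epsilon$-optimal* if $\Delta(x)\le\epsilon$, and *good* if $\Delta(x)\le\epsilon/2$. The length $\varrho$ lets us treat both classes together.

## 3 Dueling Normalized Gradient Descent with a Large Radius

At a large radius, many individual duels may disagree with the gradient at $x$. The next result shows that their average still points the right way. It also tolerates arbitrary answers on near-ties, which we use in Section 5.

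**Proposition 3.1.** Let $F=f\circ\mathrm{Exp}_x$ be Lipschitz on the ball $\|v\|\le\nu$. Suppose that $w\in\mathrm T_x\mathcal M$ and $m,b>0$ satisfy

$$\langle\nabla F(v),w\rangle\ge\max\{b,\ m\|\nabla F(v)\|\}\quad\text{for almost every }v\text{ in this ball}.\tag{3}$$

Then

$$\mathbb E\langle h_\nu(x),w\rangle\ge c_d\,m.$$

More generally, put $\phi(u)=F(\nu u)-F(-\nu u)$ and let $\tau\ge0$. If $\chi$ is measurable, takes values in $[-1,1]$, and equals $\operatorname{sign}\phi(u)$ whenever $|\phi(u)|>\tau$, then

$$\mathbb E[\chi(u)\langle u,w\rangle]\ge c_d\,m-\frac{2\sqrt d\,\|w\|^2\tau}{b\nu}.$$

**Remark 3.2.** For linear $F$ we have $\mathbb E h_\nu(x)=c_d\nabla F/\|\nabla F\|$, so the first bound is attained in every dimension. The corresponding estimate of Ren et al. has an additive error of order $\sqrt d\,L\nu/\|\mathrm{grad}f(x)\|$. That error exceeds the signal unless $\nu\lesssim\|\mathrm{grad}f(x)\|/(dL)$.

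We keep the iteration of RDNGD and change only its output rule, because the original rule may compare nearby iterates. Given a finite list of points, **Select** takes a maximal sublist with pairwise distances at least $2\nu$ and finds its best element by a knockout tournament.

> **Algorithm 1: RDNGD with separated duels**
>
> 1. For $k=0,\dots,T-1$, set $x_{k+1}=\mathcal P_{\mathcal X}\big(\mathrm{Exp}_{x_k}(-\eta h_\nu(x_k))\big)$, where $\mathcal P_{\mathcal X}$ is the metric projection.
> 2. Return $\mathrm{Select}(x_0,\dots,x_T)$.

On a Hadamard manifold, this uses at most $2T$ duels, all separated.

**Theorem 3.3.** Let $\mathcal X=\mathcal M$ be complete, with sectional curvature in $[-K^2,K^2]$. Let $f$ be $L$-smooth and bounded below. Take

$$\nu\le\min\{\epsilon/(8L),\,1/K\},\qquad\eta=c_d\epsilon/L.$$

Then the first index $k$ with $\|\mathrm{grad}f(x_k)\|\le\epsilon$ has expectation at most $4dL(f(x_0)-\inf f)/\epsilon^2$.

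**Theorem 3.4.** Let $f\in\mathcal F_G$ or $f\in\mathcal F_L$, let $x_0\in\mathcal X$, and let $j\ge1$ be an integer. Take

$$\nu\le\frac{\varrho}{8\zeta},\qquad\eta=\frac{c_d\varrho}{2\zeta},\qquad T=j\left\lceil\frac{4\pi d\zeta\mathfrak D^2}{\varrho^2}\right\rceil.$$

With probability at least $1-2^{-j}$, some iterate is good and the output is $\epsilon$-optimal. The same holds with any smaller positive number in place of $\varrho$.

For smooth objectives, a different potential allows a radius larger by a factor of order $\sqrt\zeta$. It also removes $\zeta$ from the iteration count.

**Theorem 3.5.** Let $f\in\mathcal F_L$, and run Algorithm 1 without projection. Let $\mathfrak D\ge4\,\mathrm{dist}(x_0,x^*)$, $\zeta=1+K\mathfrak D$ and $A=L\mathfrak D^2/(16\epsilon)$. Assume $\zeta\log(e+A)\le A$, and take

$$\nu\le\frac1{18}\sqrt{\frac{\epsilon}{L\zeta}},\qquad\eta=\frac{c_d}{4}\sqrt{\frac{\epsilon}{L\zeta}},\qquad T=\lceil40\pi dA\rceil.$$

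Then the output is $\epsilon$-optimal with probability at least $2/3$.

**Remark 3.6.** The side condition asks that $\epsilon$ lie a logarithmic factor below $L\mathfrak D^2/\zeta$. In Euclidean space, Theorem 3.4 uses $O(dG^2\mathfrak D^2/\epsilon^2)$ duels at radius $\epsilon/(16G)$. For $d\gtrsim(G\mathfrak D/\epsilon)^2$, this is within a logarithmic factor of the lower bound of Zhang et al. (2026) for unrestricted exact function values.

## 4 Lower Bounds for Separated Duels

The factor $\zeta$ in the radius arises because the directions toward $x^*$ from the two queried points differ by an angle of order $K\nu$, however far away $x^*$ is. No algorithm can avoid this loss cheaply.

**Theorem 4.1.** Let $\mathcal M$ be hyperbolic space of curvature $\kappa<0$, and let $\mathcal X$ be a ball of diameter $\mathfrak D$. Assume $K\nu\le1$ and $K\mathfrak D\ge96$. Suppose a randomized algorithm makes at most $N$ separated duels and returns an $\epsilon$-optimal point with probability at least $2/3$, either

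(i) for every $f\in\mathcal F_G$, where $\epsilon\le G\nu\zeta/65$, or

(ii) for every $f\in\mathcal F_L$, where $\epsilon\le L\nu^2\zeta/325$.

Then

$$2N+1\ge\tfrac23\exp\!\big(d|\kappa|\nu^2/128\big).$$

At a smaller scale, no number of duels is enough.

**Theorem 4.2.** Assume that $K\nu\le1$ and that $\mathcal X$ has diameter at least $\nu$. No algorithm using separated duels has worst-case success probability above $1/2$ on $\mathcal F_G$ if $\epsilon<G\nu/12$, or on $\mathcal F_L$ if $\epsilon<L\nu^2/156$.

## 5 Riemannian Dueling Elimination Method

We now reach the accuracy scale of Theorem 4.2 with the exponent of Theorem 4.1, both up to constants. The main observation is that at the *worse* of two distant points, a short duel can be simulated by separated ones.

In this section, put

$$\varrho=40\nu,\qquad\nu'=\frac{\nu^2}{\mathfrak D\sqrt d},\qquad n=\big\lceil3\log_2(\sqrt d\,\mathfrak D/\nu)\big\rceil.$$

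Suppose that $f(y')\le f(y)$ and $\mathrm{dist}(y,y')\ge3\nu$. Let $p$ be the point at distance $3\nu$ from $y$ on the geodesic to $y'$. For an orthonormal basis $(e_i)$ at $y$, find the worst point $q$ among the $2d$ points $\mathrm{Exp}_y(\pm3\nu e_i)$ by a tournament. Join $p$ to $q$ by the image under $\mathrm{Exp}_y$ of a shortest arc on the sphere of radius $3\nu$.

For a unit vector $u$, put $y_\pm=\mathrm{Exp}_y(\pm\nu'u)$. The *simulated duel* $\chi_y(u)$ starts from this arc and repeats the following step $n$ times. Compare both $y_+$ and $y_-$ with the midpoint $z$ of the current arc, measured by angle.

- If the two answers differ, they determine $\operatorname{sign}(f(y_+)-f(y_-))$. Return it.
- If $f(y_\pm)>f(z)$ for both signs, replace $p$ by $z$.
- If $f(y_\pm)\le f(z)$ for both signs, replace $q$ by $z$.

If no step returns, set $\chi_y(u)=0$.

We cannot choose which of two points is worse. The algorithm therefore builds two distant Karcher means, so that a cut at either one removes many candidates.

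> **Algorithm 2: Riemannian Dueling Elimination (RDE)**
>
> 1. Let $S$ be a maximal subset of $\mathcal X$ with pairwise distances at least $\nu$. Start an empty list.
> 2. While $S\ne\emptyset$, let $x$ be the Karcher mean of $S$ and do one of the following.
>    - *Local round.* If at least half of $S$ lies in $B(x,1/K)$, run Algorithm 1 from $x$ on $\mathcal X\cap B(x,2/K)$. Use the parameters of Theorem 3.4 with $j=3$ and diameter bound $\min\{\mathfrak D,4/K\}$. Add the iterates to the list and delete $S\cap B(x,1/K)$ from $S$.
>    - *Cutting round.* Otherwise, choose a unit vector $e$ that maximizes the size of
>      $$S'=\{z\in S:\ \mathrm{dist}(x,z)>1/K,\ \langle e,\mathrm{Log}_xz\rangle\ge9K\nu\,\mathrm{dist}(x,z)\}.$$
>      Compare $x$ with the Karcher mean $x'$ of $S'$. Call the worse point $y$ and the other $y'$, and add $y$ to the list. Form $\bar h=\frac1M\sum_{i=1}^M\chi_y(u_i)u_i$ from independent uniform directions. Delete every $z\in S$ with $\langle\bar h,\mathrm{Log}_yz\rangle>-c_d\varrho/4$.
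> 3. Apply Select to the list and return the result.

**Theorem 5.1.** Assume $K\nu\le1/18$ and $\mathfrak D\ge40\nu$. Let $f\in\mathcal F_G$ with $\epsilon\ge80G\nu$, or $f\in\mathcal F_L$ with $\epsilon\ge12800L\nu^2$. With the batch size $M$ given in Appendix E, RDE returns an $\epsilon$-optimal point with probability at least $3/4$. All its duels are separated, and their number is at most

$$\mathrm{poly}(d,\mathfrak D/\nu)\cdot\exp\!\big(81\,d|\kappa|\nu^2\big).$$

If $\mathfrak D<40\nu$, every feasible point is already good at these accuracies, by Lemma A.2.

**Remark 5.2.** For $|\kappa|\nu^2=O((\log d)/d)$, the best possible order of accuracy is therefore reached with polynomially many duels. The theorem bounds duels only. RDE stores an exponentially large set and is not computationally efficient.

## 6 Conclusion

We determined how the separation between compared points limits dueling optimization. RDNGD tolerates a radius independent of the dimension, even without smoothness. In high-dimensional hyperbolic space, no algorithm can tolerate a substantially larger one without exponentially many duels, and the exponent is of order $d|\kappa|\nu^2$. We have not optimized constants. Open questions include the sharp constant in the exponent, its value on the manifold of positive definite matrices, and a computationally efficient replacement for RDE.

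## A Some Useful Lemmas

**Lemma A.1 (Known facts).** Under Assumption 2.1, the following hold.

(a) The distance is jointly convex, $\mathrm{Log}_x$ is 1-Lipschitz, and the Karcher mean of a finite subset of $\mathcal X$ lies in $\mathcal X$ (Bačák, 2014). By Hessian comparison, $\frac12\mathrm{dist}^2(\cdot,z)$ has Hessian eigenvalues in $[1,1+K\,\mathrm{dist}(\cdot,z)]$. Its gradient at $x$ is $-\mathrm{Log}_xz$.

(b) If $y=\mathrm{Exp}_xv$ and $K\|v\|\le1$, then $J=\Gamma_y^x\circ\mathrm{DExp}_x(v)$ satisfies

$$\|J-I\|\le\frac{\sinh(K\|v\|)}{K\|v\|}-1\le\frac{K^2\|v\|^2}{5}.$$

This Jacobi field estimate needs only curvature in $[-K^2,K^2]$ (Buser and Karcher, 1981).

(c) For $z\in\mathcal X$, the point $x^+=\mathrm{Exp}_x(-v)$ and its projection onto $\mathcal X$ both satisfy

$$\mathrm{dist}^2(x^+,z)\le\mathrm{dist}^2(x,z)+2\langle v,\mathrm{Log}_xz\rangle+(1+K\,\mathrm{dist}(x,z))\|v\|^2$$

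(Zhang and Sra, 2016, Corollary 8).

(d) Let $g$ be geodesically convex and 1-Lipschitz. Its Moreau envelope $\min_z\{g(z)+\mathrm{dist}^2(\cdot,z)/(2\lambda)\}$ is geodesically convex and 1-Lipschitz. It is smooth with constant $K\coth(K\lambda)\le1/\lambda+K$ (Criscitiello and Boumal, 2023, Lemma 10, rescaled).

We also use optional stopping in the following form. Suppose a nonnegative process $\Psi_k$ decreases by at least $\beta$ in conditional expectation at each step before a stopping time $T^*$. Then $\mathbb ET^*\le\Psi_0/\beta$ and $\mathbb P(\Psi_{T^*}\ge s)\le\Psi_0/s$.

**Lemma A.2.** Let $f\in\mathcal F_G$ or $f\in\mathcal F_L$, and let $\varrho$ be at most its value in Definition 2.3. If $x$ is not good, then $f$ is $G_x$-Lipschitz on $B(x,\varrho)$ with $G_x=\Delta(x)/\varrho$, and $\mathrm{dist}(x,x^*)\ge\varrho$. If $\nu\le\varrho/4$ and a list contains a good point, then Select returns an $\epsilon$-optimal point.

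*Proof.* For $\mathcal F_G$ we have $G\le G_x$. For $\mathcal F_L$, the gradient on $B(x,\varrho)$ has norm at most $\sqrt{2L\Delta(x)}+L\varrho$. Since $L\varrho^2\le\Delta(x)/4$, this is at most $(1/\sqrt2+1/4)G_x\le G_x$.

If $\mathrm{dist}(x,x^*)<\varrho$, the Lipschitz bound would give $\Delta(x)<G_x\varrho=\Delta(x)$, a contradiction.

Finally, the sublist used by Select contains a point $y$ within $\varrho/2$ of a good point. If $y$ is not good, then $\Delta(y)\le\epsilon/2+G_y\varrho/2=\epsilon/2+\Delta(y)/2$. In either case $\Delta(y)\le\epsilon$. ∎

**Lemma A.3.** Let $f$ be geodesically convex, $\mathrm{dist}(x,x^*)\le\mathfrak D$, $K\nu\le1$ and $\|v\|\le\nu$. Suppose $f$ is differentiable at $y=\mathrm{Exp}_xv$, and put $\gamma=\|\mathrm{grad}f(y)\|$. Then

$$\|\nabla F(v)\|\le1.2\gamma,\qquad\langle\nabla F(v),-\mathrm{Log}_xx^*\rangle\ge\Delta(y)-2\zeta\nu\gamma.$$

*Proof.* Put $g=\Gamma_y^x\mathrm{grad}f(y)$, so that $\nabla F(v)=J^\top g$. The first bound follows from Lemma A.1(b). Write $w_x=-\mathrm{Log}_xx^*$. By Lemma A.1(a) and (b),

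$$\|Jw_x-\Gamma_y^xw_y\|\le K^2\nu^2\mathfrak D/5+\nu\big(1+K(\mathfrak D+\nu)\big)\le2\zeta\nu.$$

Convexity gives $\langle g,\Gamma_y^xw_y\rangle\ge\Delta(y)$, and the second bound follows. ∎

**Lemma A.4.** In the setting of Lemma A.2, suppose $x\in\mathcal X$ is not good and $\nu\le\varrho/(8\zeta)$. Then (3) holds with $w=-\mathrm{Log}_xx^*$, $m=\varrho/2$ and $b=G_x\varrho/2$.

*Proof.* Lemma A.2 gives $\varrho\le\mathfrak D$, hence $K\nu\le1$. In Lemma A.3 we have $\gamma\le G_x$ and $\Delta(y)\ge G_x(\varrho-\nu)$. Therefore

$$\langle\nabla F(v),w\rangle\ge G_x(\varrho-3\zeta\nu)\ge\tfrac58G_x\varrho,$$

whereas $m\|\nabla F(v)\|\le0.6\,G_x\varrho$. ∎

## B Proof of Proposition 3.1

The first claim is the case $\tau=0$ of the second. Dividing $w,m,b$ by $\|w\|$, we may assume $w=e_1$. Then $m\le1$, and by continuity it suffices to treat $m=\sin\alpha$ with $0<\alpha<\pi/2$.

**Monotonicity along a cone.** Write vectors as $\xi=(\xi_1,\xi')$. By (3), almost every gradient $g$ of $F$ satisfies $g_1\ge b$ and $\|g'\|\le g_1\cot\alpha$. Hence

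$$\langle g,\xi\rangle\ge b(\xi_1-\|\xi'\|\cot\alpha)$$

whenever the right side is nonnegative. We integrate this along almost every segment parallel to $\xi$, and extend to all such segments by continuity. For unit vectors $u,\tilde u$ with $\xi=u-\tilde u$, we obtain

$$\phi(u)-\phi(\tilde u)\ge2\nu b(\xi_1-\|\xi'\|\cot\alpha)\tag{4}$$

whenever the right side is nonnegative.

**Unreliable directions have small diameter.** Put $t_0=\tau/(2\nu b)$. Fix $t\in(t_0,1)$, let $s=\sqrt{1-t^2}$, and define

$$B_t=\{y\in\mathbb S^{d-2}:\phi(t,sy)\le\tau\}.$$

For $y,\tilde y\in B_t$, take $u=(t,sy)$ and $\tilde u=-(t,s\tilde y)$. Since $\phi$ is odd, $\phi(u)-\phi(\tilde u)\le2\tau$. Then (4) forces $2t-s\|y+\tilde y\|\cot\alpha\le2t_0$. In other words,

$$\|y+\tilde y\|\ge2q,\qquad q=(t-t_0)\tan\alpha/s>0.$$

**Isoperimetry.** Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-2}$. We claim that

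$$\sigma(B_t)\le\sigma\{y_1\ge q\}.\tag{5}$$

If $q>1$, then $B_t$ is empty. If $q=1$ or $d=2$, then $B_t$ has at most one point, and (5) holds.

Otherwise, let $\theta=\arccos q$. The sets $B_t$ and $-B_t$ are at spherical distance at least $\pi-2\theta$. Lévy's isoperimetric inequality states that, among sets of a given measure, caps have the smallest neighborhoods (see Ball, 1997). If (5) failed, the open $(\pi-2\theta)$-neighborhood of $B_t$ would have at least the measure of a cap of radius $\pi-\theta$. That measure is $1-\sigma\{y_1\ge q\}$, so the neighborhood would meet $-B_t$. This contradiction proves (5).

**Comparison with a linear function.** By (5),

$$\mathbb E[\chi\mid u_1=t]\ge1-2\sigma(B_t)\ge\sigma\{|y_1|<q\}.$$

Since $\phi$ is odd, the same bound holds for $-\mathbb E[\chi\mid u_1=-t]$. Directions with $|u_1|\le t_0$ contribute at least $-t_0$ to $\mathbb E[\chi u_1]$. Thus

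$$\mathbb E[\chi u_1]\ge\mathbb E\big[|u_1|\,\mathbf 1\{|u_2|<(|u_1|-t_0)\tan\alpha\}\big]-t_0.$$

Let $n_\pm=(\sin\alpha,\pm\cos\alpha,0,\dots,0)$. The symmetry $u_2\mapsto-u_2$ and rotational invariance give

$$\mathbb E\big[|u_1|\,\mathbf 1\{|u_2|<|u_1|\tan\alpha\}\big]=\mathbb E[\operatorname{sign}\langle n_+,u\rangle\,u_1]=c_d\sin\alpha.$$

The two indicators differ only on the slabs $|\langle n_\pm,u\rangle|\le t_0$. Each slab has probability at most $\sqrt d\,t_0$. Indeed, $u_1$ has density at most $\sqrt{d/(2\pi)}$ for $d\ge3$, and the case $d=2$ is immediate. The total loss is therefore at most $(2\sqrt d+1)t_0\le2\sqrt d\,\tau/(b\nu)$. ∎

## C Proofs of Theorems 3.3, 3.4 and 3.5

### C.1 Proof of Theorem 3.3

Let $w=\mathrm{grad}f(x)$, and suppose $\|w\|>\epsilon$. By Lemma A.1(b),

$$\|\nabla F(v)-w\|\le L\nu+(\|w\|+L\nu)/5\le0.35\|w\|.$$

The cosine of the angle between $\nabla F(v)$ and $w$ is then at least $\sqrt{1-0.35^2}>0.9$. So (3) holds with $m=0.9\epsilon$ and $b=0.65\|w\|^2$. By Proposition 3.1 and smoothness, one step decreases $f$ in expectation by at least

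$$0.9\,c_d\epsilon\eta-L\eta^2/2=0.4\,c_d^2\epsilon^2/L\ge\epsilon^2/(4dL).$$

Optional stopping applied to $f-\inf f$ gives the claim. ∎

### C.2 Proof of Theorem 3.4

Suppose $x_k$ is not good. Lemma A.4, Proposition 3.1 and Lemma A.1(c) show that $\mathrm{dist}^2(x_k,x^*)$ decreases in conditional expectation by at least

$$\eta c_d\varrho-\zeta\eta^2=\frac{c_d^2\varrho^2}{4\zeta}\ge\frac{\varrho^2}{2\pi d\zeta}.$$

From any feasible start, the expected time to reach a good point is thus at most $2\pi d\zeta\mathfrak D^2/\varrho^2$. By Markov's inequality, each block of $T/j$ steps reaches one with conditional probability at least $1/2$. Lemma A.2 completes the proof. ∎

### C.3 Proof of Theorem 3.5

We use the potential

$$\Psi(x)=\tfrac12\mathrm{dist}^2(x,x^*)+\frac{\zeta\epsilon}{2L}\log\Big(1+\frac{2\Delta(x)}{\epsilon}\Big).$$

Stop when the iterate is good or is farther than $\mathfrak D$ from $x^*$. Consider a point $x$ before this time. Write $\Delta=\Delta(x)$ and $\mu=\sqrt{\zeta\epsilon/L}$, and let

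$$w=\mathrm{grad}\Psi(x)=-\mathrm{Log}_xx^*+\lambda\,\mathrm{grad}f(x),\qquad\lambda=\frac{\zeta\epsilon}{L(\epsilon+2\Delta)}.$$

Since $\Delta>\epsilon/2$, we have $\lambda L\le\zeta/2$ and $\lambda\Delta\ge\mu^2/4$. The side condition gives $\zeta\le A$. Hence $\nu\le\mathfrak D/(72\zeta)$, and so $K\nu\le1$.

In the notation of Lemma A.3, smoothness and Lemma A.1(b) give

$$\Delta(y)\ge\Delta-\gamma\nu-L\nu^2/2\ge0.8\Delta-\gamma\nu,$$

$$\langle\nabla F(v),\mathrm{grad}f(x)\rangle\ge0.8\gamma^2-1.2L\nu\gamma.$$

Combining these with Lemma A.3,

$$\langle\nabla F(v),w\rangle\ge0.8(\Delta+\lambda\gamma^2)-3.6\,\zeta\nu\gamma.$$

Now $\Delta+\lambda\gamma^2\ge2\gamma\sqrt{\lambda\Delta}\ge\mu\gamma$, and $3.6\,\zeta\nu\le0.2\mu$. Therefore $\langle\nabla F(v),w\rangle\ge0.6(\Delta+\lambda\gamma^2)$. This proves (3) with $m=\mu/2$ and $b=0.6\Delta$.

By Proposition 3.1, Lemma A.1(c), smoothness and concavity of the logarithm, one step decreases $\Psi$ in expectation by at least

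$$\frac{\eta c_d\mu}{2}-\frac{\eta^2}{2}(\zeta+\lambda L)\ge\frac{\eta c_d\mu}{2}-\zeta\eta^2=\frac{c_d^2\epsilon}{16L}\ge\frac{\epsilon}{8\pi dL}.$$

Since $2\Delta(x_0)/\epsilon\le A$, the side condition gives $\Psi(x_0)\le\mathfrak D^2/16$. The stopping time therefore has mean at most $8\pi dA$, and it exceeds $T$ with probability at most $1/5$. Stopping because of distance requires $\Psi>\mathfrak D^2/2$, which has probability at most $1/8$. Finally, $1/5+1/8<1/3$ and $\nu\le\varrho/4$, so Lemma A.2 completes the proof. ∎

## D Proofs of Theorems 4.1 and 4.2

### D.1 Proof of Theorem 4.1

Rescale so that $K=1$. Write $\mathcal X=B(o,r)$ with $r\ge48$, and $|y|=\mathrm{dist}(o,y)$. Put $a=\nu/4\le1/4$ and $\delta=a/4$. For a unit vector $e$ at $o$, define

$$x_e=\mathrm{Exp}_o(re),\qquad\ell(z)=\log\frac{\cosh\mathrm{dist}(z,x_e)}{\cosh r},\qquad\psi(z)=|z|-\delta\ell(z).$$

The function $\ell$ is smooth, with $\ell(o)=0$, $\|\mathrm{grad}\,\ell\|\le1$ and $0\preceq\mathrm{Hess}\,\ell\preceq I$.

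**The construction.** Let $C_0=\{\psi\le a\}$. Along a ray from $o$, the function $\psi$ increases at a rate in $[1-\delta,1+\delta]$. So each ray leaves $C_0$ at a single point $z$, with $a/(1+\delta)\le|z|<2a$.

The set $C_0$ is convex. To see this, restrict $\psi$ to a unit-speed geodesic. At a critical point $z\ne o$, the derivative of $|\cdot|$ is at most $\delta$ in absolute value. Hence

$$\psi''\ge(1-\delta^2)\coth|z|-\delta>0.$$

The point $o$ is the strict minimizer of $\psi$. So $\psi$ has no local maximum on any geodesic, and its sublevel sets are convex.

Let $C$ be the closed convex hull of $C_0\cup\{x_e\}$, and set

$$g_e(y)=\min_{z\in C}\{\delta\ell(z)+\mathrm{dist}(y,z)\}.\tag{6}$$

By joint convexity of the distance, $g_e$ is geodesically convex. It is 1-Lipschitz and attains its minimum $-\delta\log\cosh r$ at $x_e$.

**The function is radial outside a cone.** Let $y=\mathrm{Exp}_o(|y|\theta)$ with $|y|\ge2a$. Let $z$ be the point where this ray leaves $C_0$. Since $\delta\ell(z)=|z|-a$, using $z$ in (6) gives $g_e(y)\le|y|-a$. We claim that equality holds when $\langle\theta,e\rangle<a/2$.

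The objective in (6) is convex and has gradient $-\mathrm{grad}\,\psi(z)$ at $z$. So it suffices to show that $C$ lies in the half-space

$$H=\{p:\langle\mathrm{grad}\,\psi(z),\mathrm{Log}_zp\rangle\le0\}.$$

In hyperbolic space, $H$ is convex. It contains $C_0$, because $C_0$ is convex and $\psi\le\psi(z)$ on it. The vector $\mathrm{Log}_zx_e$ is a negative multiple of $\mathrm{grad}\,\ell(z)$. Hence $x_e\in H$ provided the radial derivative of $\ell$ at $z$ is at least $\delta$.

By the hyperbolic law of cosines,

$$\ell(z)=\log(\cosh|z|-c\sinh|z|),\qquad c=\langle\theta,e\rangle\tanh r\le a/2.$$

The radial derivative is decreasing in $c$, so it satisfies

$$\frac{\tanh|z|-c}{1-c\tanh|z|}\ge\tanh|z|-\frac a2\ge\tanh\frac{16a}{17}-\frac a2\ge\frac a4=\delta.$$

This proves the claim.

**Smoothing.** Let $f_e$ be the Moreau envelope of $g_e$ with $\lambda=a$. By Lemma A.1(d), it is geodesically convex, 1-Lipschitz and $(5/\nu)$-smooth. It has the same minimizer and minimum value as $g_e$.

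For $|y|\ge3a$, moving a distance $a$ toward $o$ shows that $f_e(y)\le|y|-3a/2$. If $|y|>3a$ and $\langle\theta,e\rangle<a/2$, then $g_e=|\cdot|-a$ near that inward point. The inward point is then stationary for the convex problem defining the envelope, so equality holds. Convexity also gives $f_e\le3a/2$ on $B(o,3a)$.

Call $y$ *exposed* if $|y|\ge\nu$ and $\langle\theta,e\rangle\ge a/2$. For a point that is not exposed,

$$f_e(y)=|y|-\tfrac32a\ge\tfrac52a\quad\text{if }|y|\ge\nu,\qquad-\tfrac{11}2a\le f_e(y)<\tfrac52a\quad\text{if }|y|<\nu.\tag{7}$$

The lower bound in the second case follows from the Lipschitz property, by comparing $y$ with $\mathrm{Exp}_o(-\nu e)$.

**Indistinguishability.** In a separated pair, at least one point has $|y|\ge\nu$. By (7), a separated duel between unexposed points therefore has the same answer for $f_e$ as for $|\cdot|$. Moreover, every unexposed point has error at least

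$$\frac a4(r-\log2)-\frac{11}2a>\frac{ar}8=\frac{\nu\mathfrak D}{64}\ge\frac{\nu\zeta}{65}.$$

Draw $e$ uniformly at random, and run the algorithm against $|\cdot|$. Its at most $2N$ query points and its output are independent of $e$. A cap $\{\langle\theta,e\rangle\ge t\}$ has measure at most $\exp(-dt^2/2)$ (Ball, 1997, Lemma 2.2). So each of these points is exposed with probability at most $\exp(-d\nu^2/128)$.

If none is exposed, the run against $f_e$ with the same random seed is identical and has error above $\nu\zeta/65$. Use $Gf_e\in\mathcal F_G$ for (i) and $(L\nu/5)f_e\in\mathcal F_L$ for (ii). In both cases,

$$\tfrac23\le(2N+1)\exp(-d\nu^2/128).$$

Undoing the rescaling completes the proof. ∎

### D.2 Proof of Theorem 4.2

Choose $p_\pm\in\mathcal X$ at distance $\nu$ from each other. Let $o$ be their midpoint, and write $|y|=\mathrm{dist}(o,y)$. Define

$$g_\pm(y)=\max\{|y|-\nu/2,\ \tfrac14\mathrm{dist}(y,p_\pm)\}.$$

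These functions are geodesically convex and 1-Lipschitz, with minimum $0$ at $p_\pm$. Both equal $|y|-\nu/2$ for $|y|\ge5\nu/6$.

Let $f_\pm$ be their Moreau envelopes with $\lambda=\nu/12$, which are $(13/\nu)$-smooth. As in D.1, both equal $|y|-13\nu/24$ for $|y|\ge11\nu/12$. By convexity, they are at most $3\nu/8$ inside that ball. Hence $f_+$ and $f_-$ answer every separated duel exactly as $|\cdot|$ does.

On the other hand, $f_\pm\ge g_\pm-\lambda/2$, so $f_++f_-\ge\nu/6$ everywhere. No point has error below $\nu/12$ for both functions. Multiplying by $G$ or by $L\nu/13$ gives the two claims. ∎

## E Proof of Theorem 5.1

The hypotheses say that $\varrho=40\nu$ is at most the value in Definition 2.3. So Lemmas A.2 and A.4 and Theorem 3.4 apply with this $\varrho$. For $K=0$ there is a single local round and Theorem 3.4 suffices, so assume $K>0$.

**All duels are separated.** Consider a cutting round. Let $\Phi$ be the average of $\frac12\mathrm{dist}^2(\cdot,z)$ over $z\in S'$. Let $\bar r>1/K$ be the average of $\mathrm{dist}(x,z)$ over $S'$. The definition of $S'$ gives $\|\mathrm{grad}\,\Phi(x)\|\ge9K\nu\bar r$.

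Suppose that $\mathrm{dist}(x,x')<3\nu$. On the segment from $x'$ to $x$, the Hessian of $\Phi$ is at most $1+K\bar r+3K\nu\le3K\bar r$. Since $\mathrm{grad}\,\Phi(x')=0$, this gives $\|\mathrm{grad}\,\Phi(x)\|<9K\nu\bar r$, a contradiction. Thus $\mathrm{dist}(x,x')\ge3\nu$.

The $2d$ tournament points are at least $3\sqrt2\,\nu$ apart, because $\mathrm{Log}_y$ is 1-Lipschitz. Points of the arc are at distance at least $3\nu-\nu'\ge2\nu$ from $y_\pm$.

**The number of rounds.** Let $P=\mathbb P(u_1\ge9K\nu)$. A cap has at least the area of its base. The unit sphere has area at most $2d$ times the volume of the unit $(d-1)$-ball. Since $9K\nu\le1/2$,

$$P\ge\frac1{2d}(1-81K^2\nu^2)^{(d-1)/2}\ge\frac1{2d}\exp(-81dK^2\nu^2).$$

Averaging over $e$ shows that $|S'|\ge P|S|/2$. In particular, $S'$ is nonempty.

The point $y$ is the Karcher mean of $S$ or of $S'$. Over that set, the numbers $\langle\bar h,\mathrm{Log}_yz\rangle$ have mean zero and are at most $\mathfrak D$. With $t=c_d\varrho/4\le\mathfrak D/4$, the fraction exceeding $-t$ is at least $t/(\mathfrak D+t)\ge8c_d\nu/\mathfrak D$. So every round, of either kind, deletes at least the fraction

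$$\omega=4Pc_d\nu/\mathfrak D$$

of $S$, whatever the oracle answers.

Balls of radius $\nu/2$ around the points of the initial set $S_0$ have disjoint interiors. Volume comparison gives

$$\log|S_0|\le d\log(1+2\mathfrak D/\nu)+dK(\mathfrak D+\nu).$$

There are thus at most $R=\lceil1+\omega^{-1}\log|S_0|\rceil$ rounds. We set

$$M=\lceil d(\mathfrak D/\nu)^2\log(8R)\rceil.$$

A cutting round uses $O(d+Mn)$ duels, and a local round uses $O(d\mathfrak D^2/\nu^2)$. The final selection uses at most one duel per listed point. This proves the stated bound on the number of duels.

**Accuracy of the simulated duel.** Suppose that $y$ is not good. A subgradient of $f$ at $y$ has norm at least $\Delta(y)/\mathfrak D$. Hence the initial point $q$ satisfies

$$f(q)\ge f(y)+\frac{3\nu\Delta(y)}{\mathfrak D\sqrt d}\ge f(y)+G_y\nu'\ge\max_\pm f(y_\pm).$$

By convexity, the initial point $p$ satisfies

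$$f(p)\le f(y)\le\tfrac12\big(f(y_+)+f(y_-)\big).$$

Each bisection step preserves the two inequalities $f(q)\ge\max_\pm f(y_\pm)$ and $f(p)\le\frac12(f(y_+)+f(y_-))$. After $n$ steps the arc has length at most $12\nu2^{-n}$, by Lemma A.1(b), and it lies in $B(y,\varrho)$. So if no step returns,

$$|f(y_+)-f(y_-)|\le2\big(f(q)-f(p)\big)\le\tau:=24\,G_y\nu2^{-n}.$$

Thus $\chi_y$ is correct whenever the difference exceeds $\tau$.

**Cuts keep the target.** Fix $z^*\in S_0$ within $\nu$ of $x^*$, and again suppose that $y$ is not good. Since $\zeta\le\mathfrak D/\nu$, we have $\nu'\le\varrho/(8\zeta)$. Apply Lemma A.4 and Proposition 3.1 at radius $\nu'$, with $b=20G_y\nu$. The loss from the tolerance is at most

$$\frac{2\sqrt d\,\mathfrak D^2\tau}{b\nu'}=\frac{2.4\,d\,\mathfrak D^3\,2^{-n}}{\nu^2}\le\frac{2.4\nu}{\sqrt d}\le\frac{c_d\varrho}{10}.$$

Replacing $x^*$ by $z^*$ costs at most $c_d\nu$, because $\|\mathbb E[\chi_y(u)u]\|\le c_d$ and $\mathrm{Log}_y$ is 1-Lipschitz. Conditionally on the past, therefore,

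$$\mathbb E\langle\bar h,-\mathrm{Log}_yz^*\rangle\ge\Big(\frac12-\frac1{10}-\frac1{40}\Big)c_d\varrho=\frac38c_d\varrho.$$

Each summand lies in $[-\mathfrak D,\mathfrak D]$. By Hoeffding's inequality, this round deletes $z^*$ with probability at most

$$\exp\Big(-\frac{M(c_d\varrho/8)^2}{2\mathfrak D^2}\Big)\le\frac1{8R}.$$

**Completing the proof.** The point $z^*$ is deleted in some round, and there are three cases.

- It is deleted by a cut at a point that is not good. Over all rounds, this has probability at most $1/8$.
- It is deleted by a cut at a good point. That point is then in the list.
- It is deleted in a local round. Then $x^*\in\mathcal X\cap B(x,2/K)$. This set has curvature factor at most $5$, and $\nu=\varrho/(8\cdot5)$. By Theorem 3.4, the round lists a good point with conditional probability at least $7/8$.

The list therefore contains a good point with probability at least $3/4$. By Lemma A.2, the output is then $\epsilon$-optimal. ∎
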